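# Likelihood Ratio Tests with a Rejection Option Need No Multiplicity Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to decide among many composite hypotheses is to accept one only when the generalized likelihood ratio against each of the others exceeds $e^\tau$. Thresholds obtained from chi-square approximations or union bounds grow with the dimension or with the number of hypotheses. We show that this growth is unnecessary. If the hypotheses partition the probability simplex into convex sets, the probability of accepting a false one is at most $Ce^{-\tau}$, where $C$ is an absolute constant. This holds for every alphabet, number of hypotheses, sample size and distribution, and it is sharp up to the value of $C$. We also give a bound with explicit constants, a sequential version, and an extension to nonconvex hypotheses. The extension certifies the Chow–Liu tree with a threshold that does not depend on the number of variables.

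## I. INTRODUCTION

Large deviations theory identifies tests with optimal error exponents for many problems with unknown distributions [2], [3], but it does not say which threshold to use for a given sample size. Unnikrishnan and Huang [1] addressed this question through weak convergence. For problems with several hypotheses, they considered rules that accept a hypothesis only if all its rivals are rejected. They bounded the error probability by the probability that the true hypothesis is rejected, and approximated the latter by a chi-square tail. The degrees of freedom grow linearly with the number of strings in outlier testing, and exponentially with the number of variables in tree estimation.

An error, however, requires more than rejection of the true hypothesis: a single false hypothesis must also defeat all the others. We show that, when the hypotheses partition the simplex into convex sets, this second requirement cancels the entire cost of multiplicity, up to a constant factor. For nonconvex hypotheses, the only dimension that matters is the number of moments needed to tell *two* hypotheses apart.

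The closest earlier results concern rank verification in parametric models. Gutmann and Maymin [4] showed that, for certain location families, an unadjusted comparison of the winner with the runner-up verifies the winner. This was extended to exponential families with Schur-concave carrier by Hung and Fithian [5], and to Gaussian vectors with known covariance by Sood [6] (see also [7]). These results have exact constants, but they rely on explicit conditional distributions. Without a parametric model, Ming et al. [8] recently proved the bound $e^{-\tau}$ for a single mean constraint, settling a conjecture of Wang and Zhao. This covers two convex hypotheses. With more hypotheses, the usual remedies are a union bound [9], [10] or sample splitting [11]. To our knowledge, no distribution-free finite sample bound independent of the number of hypotheses was known for the likelihood ratio rule itself.

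Our proofs follow the empirical distribution backwards in time from an infinite sample, as in [12]. The main new step shows that this path enters deeply into only a few of the hypotheses while the sample size is halved. It uses a leverage calculation of the kind familiar from stability analysis [13]. We also adapt Hoeffding's comparison of sampling with and without replacement [14], in the coupling form of [15], and a volume argument from portfolio theory [16], [17].

Section II presents the tools, the main results and the applications. Section III examines the accuracy of the bounds, and Section IV concludes. The longer proofs are in the appendix.

**Notation:** $\mathcal P(\mathsf Z)$ is the simplex of distributions on a finite set $\mathsf Z$, and "open" means open relative to it. The observations $Z_1,Z_2,\dots$ are i.i.d. with law $\mu$, and $\Gamma_n$ is the type of the first $n$. Given $\mathcal F_m=\sigma(\Gamma_m,\Gamma_{m+1},\dots)$, the first $m$ observations are in uniformly random order. We write $Q(\psi)=\sum_zQ(z)\psi(z)$ and $D(\Gamma\|\mathcal C)=\inf_{Q\in\mathcal C}D(\Gamma\|Q)$. For $\psi:\mathsf Z\to\mathbb R^k$, the set
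$$\mathbb P_\psi(Q)=\{Q'\in\mathcal P(\mathsf Z):Q'(\psi)=Q(\psi)\}$$
is called a *$k$-moment class*. The letter $C$ denotes absolute constants that may change between occurrences.

## II. FINITE SAMPLE RESULTS AND ERROR PROBABILITY BOUNDS

Let $\mathcal C_1,\dots,\mathcal C_M$ be a partition of $\mathcal P(\mathsf Z)$, and let $H_j$ be the hypothesis $\mu\in\mathcal C_j$. We study the test
$$\text{accept }H_j\iff nL_j(\Gamma_n)>\tau,\qquad L_j(\Gamma):=\min_{i\ne j}D(\Gamma\|\mathcal C_i).\tag{1}$$
At most one hypothesis is accepted. If none is, the test makes no decision, which is not counted as an error. The error event is therefore $\{n\Lambda_n>\tau\}$, where
$$\Lambda_n:=\max_{j:\,\mu\notin\mathcal C_j}L_j(\Gamma_n).$$

This form of test is forced at the level of exponents. By the method of types, a type-based test whose error is at most $\delta$ under every $\mu$ can accept $H_j$ only if $nL_j(\Gamma_n)\ge\log(1/\delta)-|\mathsf Z|\log(n+1)$.

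We use three lemmas. The first concerns the robust goodness of fit statistic. For $k=1$ it follows from [8], and for a simple null a better constant is known [18]. Put $B_1(t)=2$ and $B_k(t)=5(44t/k)^k$ for $k\ge2$.

**Lemma II.1.** *For all $Q$, $n$, $\psi:\mathsf Z\to\mathbb R^k$ and $t\ge2k$,*
$$P_Q\{nD(\Gamma_n\|\mathbb P_\psi(Q))\ge t\}\le B_k(t)e^{-t}.$$
*For $k=1$ this holds for all $t$.*

The second says that a subsample is as concentrated as a larger i.i.d. sample.

**Lemma II.2.** *Let $N\le m$, and let $N'$ be a positive integer with $N'\le(m-1)\log\frac m{m-N}$ (no restriction if $m=N$). Let $\Gamma^*$ be the type of $N'$ i.i.d. draws from $\Gamma_m$. For every convex $F\ge0$,*
$$E[F(\Gamma_N)\mid\mathcal F_m]\le2E[F(\Gamma^*)\mid\mathcal F_m].$$

The third replaces the union bound.

**Lemma II.3.** *Let $\{\mathcal W_j\}$ be finitely many disjoint open sets, none containing $\mu$. Suppose the complement of each is a union of $k$-moment classes. Put $T_j(m)=mD(\Gamma_m\|\mathcal W_j^c)$ and $\beta=1/(100k)$. Then for $m\ge1$ and $t\ge2$,*
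$$\sum_jP\Big\{\max_{m\le l\le2m}T_j(l)\ge t\Big\}\le Ck^2e^{-\beta t}.\tag{2}$$
*Moreover, $T_j(m+1)<2$ implies $T_j(m)<5$.*

### A. Convex hypotheses

Our main result is the following.

**Theorem II.4.** *There is an absolute constant $C$ such that, for every finite alphabet, every partition into convex sets, and all $\mu$, $N\ge1$ and $\tau\ge0$,*
$$P_\mu\Big\{N\sup_{n\ge N}\Lambda_n>\tau\Big\}\le Ce^{-\tau}.$$
*In particular, the test (1) has error probability at most $Ce^{-\tau}$.*

The constant produced by the proof is far too large for numerical use. A second argument gives a usable bound at the price of a factor of order $\tau\log\tau$.

**Theorem II.5.** *For every partition into convex sets and all $\mu$, $n$ and $\tau\ge12$,*
$$P_\mu\{n\Lambda_n>\tau\}\le180\,\tau\log(1+\tau/2)\,e^{-\tau}.$$

For example, $\tau=12$ keeps the error probability below $0.026$ in every such problem.

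### B. Sequential tests and rank verification

**Corollary II.6.** *For every partition into convex sets, every $\mu$ and every $x\ge1$,*
$$P_\mu\{\exists n\ge1:\ n\Lambda_n>x+2\log\log_2(2n)\}\le Cxe^{-x}.$$

*Proof:* Let $t_i=x+2\log(i+1)$ for $i\ge0$, and divide $[2^i,2^{i+1})$ into $\lceil t_i\rceil$ equal intervals. If $n$ lies in one of them and $N$ is its least integer, then $n\Lambda_n>t_i$ implies $N\Lambda_n>t_i-1$. Theorem II.4 bounds the total probability by $C\sum_i\lceil t_i\rceil e^{-t_i}\le Cxe^{-x}$. ∎

Next let $X_1,\dots,X_n$ be i.i.d. vectors in $[0,1]^M$, such as the scores of $M$ predictors on a common test set. Their law is arbitrary, and the coordinates may be dependent. Declare $j$ best if
$$\min_{i\ne j}\ \max_{0\le\lambda\le1}\ \prod_{l=1}^n\big(1+\lambda(X_{l,j}-X_{l,i})\big)>e^\tau.\tag{3}$$

**Corollary II.7.** *The probability that (3) holds for a coordinate whose mean is not maximal obeys the bounds of Theorems II.4 and II.5.*

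*Proof:* First suppose the law has finite support. Let $\mathcal C_j$ be the convex set of laws under which $j$ is the first coordinate of maximal mean. If $Q\notin\mathcal C_j$, then for some $i\neq j$ all the functions $w(z)=1+\lambda(z_j-z_i)$ have $Q(w)\le1$. Jensen's inequality gives $D(\Gamma_n\|Q)\ge\Gamma_n(\log w)$, so (3) implies (1).

For a general law, round each entry randomly and without bias to a finite grid. This preserves the means. Since (3) is an open condition, Fatou's lemma gives the result as the mesh tends to zero. ∎

### C. Nonconvex hypotheses

Call a partition *$k$-separated* if for each pair $i\ne j$ there is $\psi_{ij}=\psi_{ji}:\mathsf Z\to\mathbb R^k$ such that $Q(\psi_{ij})\ne Q'(\psi_{ij})$ whenever $Q\in\mathcal C_i$ and $Q'\in\mathcal C_j$. Different pairs may use unrelated functions.

**Theorem II.8.** *For every $k$-separated partition and all $\mu$, $N\ge1$ and $\tau\ge k$,*
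$$P_\mu\Big\{N\sup_{n\ge N}\Lambda_n>\tau\Big\}\le(C\tau/k)^ke^{-\tau}.$$

An error probability of at most $\delta$ is thus guaranteed by
$$\tau=\log(1/\delta)+Ck\log\big(2+k^{-1}\log(1/\delta)\big).\tag{4}$$

### D. Maximum likelihood estimates for multiple hypotheses

The outlier and tree hypotheses in [1] do not cover the simplex. We apply (1) to the decision regions of the maximum likelihood estimate. The resulting test measures the divergence to the decision boundary, whereas the tests in [1] measure the divergence to each model. It certifies the estimate, but does not test whether the model fits.

*1) Outlier hypothesis testing:* Regard $K\ge3$ strings over an alphabet $\mathsf X$ as one string over $\mathsf X^K$. Let $Q_l$ be the marginals of $Q$, and let $\bar Q_i=\frac1{K-1}\sum_{l\ne i}Q_l$. The estimate of [19] minimizes $t_i(Q)=\sum_{l\ne i}D(Q_l\|\bar Q_i)$ at $Q=\Gamma_n$. Let $\mathcal C_i$ be the set where $i$ is the first minimizer. If string $i$ is the only outlier, then $\mu\in\mathcal C_i$.

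**Proposition II.9.** *This partition is $3(|\mathsf X|-1)$-separated. Hence the threshold (4) does not depend on $K$.*

*Proof:* With $\mathrm{Ent}$ denoting entropy,
$$t_i=(K-1)\mathrm{Ent}(\bar Q_i)+\mathrm{Ent}(Q_i)-\sum_l\mathrm{Ent}(Q_l).$$
So $t_i-t_j$ is determined by $Q_i$, $Q_j$ and $\sum_lQ_l$. ∎

*2) Identifying variable dependency:* Let $\mathsf Z=\mathsf X^V$. Order the edges on $V$ by decreasing mutual information $I_e(Q)$, breaking ties by a fixed order. The greedy spanning tree is the Chow–Liu tree of $Q$ [20]. Let $\mathcal C_T$ be the set of laws whose Chow–Liu tree is $T$.

**Proposition II.10.** *This partition is $2(|\mathsf X|^2-1)$-separated. Hence the threshold (4) does not depend on $|V|$.*

*Proof:* For $T\ne T'$, the symmetric exchange property gives $e\in T\setminus T'$ and $e'\in T'\setminus T$ such that $T-e+e'$ and $T'-e'+e$ are both trees. Then $e$ precedes $e'$ throughout $\mathcal C_T$ and follows it throughout $\mathcal C_{T'}$. This order is determined by the two edge marginals. ∎

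It therefore suffices to check that $n\min\{D(\Gamma_n\|Q):I_{e'}(Q)\ge I_e(Q)\}>\tau$ for every replacement of an edge $e$ of the estimated tree by a new edge $e'$ that yields a tree. Each check involves at most four variables. The law $\mu$ need not be Markov on any tree. For comparison, the calibration in [1, Proposition II.8] has about $|\mathsf X|^{|V|}$ degrees of freedom.

## III. ACCURACY OF THE BOUNDS

*The order $e^{-\tau}$ is exact at every sample size.* Take $\mathsf Z=\{0,1\}$, $\mathcal C_1=\{Q:Q(1)\le q\}$, $\mathcal C_2=\mathcal C_1^c$ and $\mu(1)=q$, with $q^n$ just below $e^{-\tau}$. The all-ones string causes an error and has probability $q^n$.

*Dependence on $k$ is necessary.* With $|\mathsf Z|=k+1$, $\mu$ of full support and the partition $\{\mu\},\{\mu\}^c$, the rule (1) is Hoeffding's test. Its error probability tends to $P\{\chi_k^2>2\tau\}$.

*Bounding the rejection of the true hypothesis cannot give these results.* In Corollary II.7, let the coordinates be independent fair bits, so that $H_1$ is true. As $M\to\infty$, with probability tending to one some coordinate equals 1 in all $n$ observations. Then $nD(\Gamma_n\|\mathcal C_1)$ is at least $\log2$ times the number of zeros in the first coordinate. For $n\gg\tau$ the true hypothesis is almost always rejected, although a false one is rarely accepted.

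## IV. CONCLUSION AND FUTURE WORK

For convex partitions, the worst-case error of the likelihood ratio test with a rejection option is within a constant factor of its value for two hypotheses. The best constant remains open. Identifying the mode of a large uniform alphabet with $n=1$ and $\tau\uparrow\log2$ shows that it is at least 2. We conjecture that $P_\mu\{n\Lambda_n>\tau\}\le2e^{-\tau}$. Our proofs use exchangeability and do not cover adaptive sampling.

## APPENDIX

### A. Proof of Lemma II.1

Restrict the alphabet to the support of $Q$, which can only increase the statistic, and center $\psi$ so that $Q(\psi)=0$. The case $\psi=0$ is trivial. Since $B_k(t)$ increases with $k$ for $k\le t/2$, we may assume that the components of $\psi$ are linearly independent.

Put $w_r=1+r^T\psi$. The set $R=\{r:w_r\ge0\}$ is a convex body with $0$ in its interior. Lagrange duality [21] gives
$$nD(\Gamma_n\|\mathbb P_\psi(Q))=\max_{r\in R}\ell(r),\qquad\ell(r)=\sum_{i=1}^n\log w_r(Z_i).$$

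By [8, Theorem 3.3], independent nonnegative variables $E_i$ with mean at most one satisfy
$$P\Big\{\max_{0\le\lambda\le1}\prod_i(1-\lambda+\lambda E_i)\ge x\Big\}\le1/x.$$
For $k=1$, apply this to $w_r(Z_i)$ at the two endpoints of $R$.

For general $k$, let $h(r)=n(1-Q(\sqrt{w_r}))=\frac n2Q((\sqrt{w_r}-1)^2)$. This function is convex and vanishes at 0. We have $Ee^{\ell(r)}=1$ and $Ee^{\ell(r)/2}\le e^{-h(r)}$. For $r\in R/2$ we have $w_r\ge1/2$, so
$$Q(1/w_r)-1=Q((w_r-1)^2/w_r)\le12h(r)/n,$$
and hence $Ee^{-\ell(r)}\le e^{12h(r)}$.

Let $K=\{r\in R:h(r)\le t\}$, and write $|\cdot|$ for volume. For $r\in K/2$ we get $P\{\ell(r)<-7t\}\le e^{-t}$. By Markov's inequality, outside an event of probability $2e^{-t}$ the set $U=\{r\in K/2:\ell(r)\ge-7t\}$ has volume at least $2^{-k-1}|K|$.

If in addition $\ell(\hat r)\ge t$ for some $\hat r\in R$, put $\theta=k/(8t)$. By concavity, $\ell\ge t-k$ on $(1-\theta)\hat r+\theta U$. Thus $|\{\ell\ge t-k\}|\ge\frac12(k/(16t))^k|K|$.

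On the other hand, $P\{\ell(r)\ge t-k\}\le e^{k-t}\min(1,e^{t-h(r)})$, and $\{h\le t+v\}\subset(1+v/t)K$. Therefore
$$E|\{\ell\ge t-k\}|\le e^{k-t}|K|\int_0^\infty e^{-v}(1+v/t)^k\,dv\le2e^{k-t}|K|.$$
Markov's inequality bounds the required probability by $(2+4(16et/k)^k)e^{-t}\le B_k(t)e^{-t}$. ∎

### B. Proof of Lemma II.2

Draw $N'$ independent uniform indices from $\{1,\dots,m\}$, and let $K$ be the number of distinct ones. Since $(1-1/m)^{m-1}\ge1/e$,
$$EK=m\big(1-(1-1/m)^{N'}\big)\le N.$$
The occupancy count $K$ is distributed as a sum of independent Bernoulli variables [22], and such a sum has a median no larger than the ceiling of its mean [23]. Hence $P\{K\le N\}\ge1/2$.

On this event, complete the drawn indices uniformly at random to a set $S$ of size $N$. By symmetry $S$ is uniform, and given $S$ each draw is uniform on $S$. The conditional mean of $\Gamma^*$ is thus the type of the observations in $S$. Jensen's inequality and $F\ge0$ finish the proof. ∎

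### C. Proof of Lemma II.3

Let $y_1,\dots,y_m$ have type $\Gamma$, and let $T=mD(\Gamma\|Q)<\infty$. Define $u_i=Q(y_i)/\Gamma(y_i)$. Let $\nu_0$ be the restriction of $mQ$ to the unobserved symbols, and let $u_0$ be its mass. With $\vartheta(u)=u-1-\log u$,
$$\sum_{i=1}^m(u_i-1)=-u_0,\qquad T=-\sum_{i=1}^m\log u_i=\sum_{i=1}^m\vartheta(u_i)+u_0.\tag{5}$$
We will also use $u\le2\vartheta(u)+2$.

**Lemma A.1.** *Suppose $m\ge2$ and $Q$ minimizes $D(\Gamma\|\cdot)$ over a $k$-moment class $\mathbb P$. Let $\Gamma^{-i}$ be the type after deleting $y_i$. There are $e_i\in[0,1]$ with $\sum_ie_i\le5k$ and*
$$(m-1)D(\Gamma^{-i}\|\mathbb P)\le T+\Delta_i,\qquad\Delta_i:=\log u_i+e_i.$$

*Proof:* Write $\mathbb P=\{Q':Q'(\psi)=0\}$. For an index set $I$, call positive weights $(v_l)_{l\in I}$ and a nonnegative measure $\nu$ *feasible* if $\sum_Iv_l\psi(y_l)+\nu(\psi)=0$. Normalize $\sum_Iv_l\delta_{y_l}+\nu$ by its mass $W$. Concavity of the logarithm shows that the type $\Gamma_I$ satisfies
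$$|I|D(\Gamma_I\|\mathbb P)\le|I|\log\frac W{|I|}-\sum_I\log v_l\le\sum_I\vartheta(v_l)+\nu(\mathsf Z).$$
Call the right side the cost. By (5), $(u,\nu_0)$ has minimal cost for the full sample.

Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $u_l\psi(y_l)^T$. If $\Pi x=0$, the weights $u_l(1+\epsilon x_l)$ are feasible for small $|\epsilon|$, so $\sum_l(u_l-1)x_l=0$. Thus $\Pi$ fixes the vector $(u_l-1)_l$. Put $h_i=\Pi_{ii}$ and $e_i=\min(1,5h_i)$. Then $\sum_ie_i\le5\operatorname{tr}\Pi\le5k$.

After deleting $y_i$, we may move its weight into $\nu$. This costs $T-\vartheta(u_i)+u_i=T+\log u_i+1$, which settles the case $h_i\ge1/5$.

Otherwise put $x_l=\Pi_{il}/(1-h_i)$ for $l\ne i$. Then
$$\sum_{l\ne i}x_lu_l\psi(y_l)=u_i\psi(y_i),\qquad\sum_{l\ne i}x_l(u_l-1)=u_i-1,\qquad\sum_{l\ne i}x_l^2=\frac{h_i}{1-h_i}\le\frac14.$$
So the weights $u_l(1+x_l)$, together with $\nu_0$, are feasible. Their cost is
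$$T+\log u_i+\sum_{l\ne i}\big(x_l-\log(1+x_l)\big)\le T+\log u_i+\sum_{l\ne i}x_l^2\le T+\Delta_i.\qquad∎$$

We now prove Lemma II.3. Fix $j$ and $m\ge2$, and write $T=T_j(m)\le mD(\Gamma_m\|\mu)$. The minimum defining $T$ is attained at some $Q$, which lies in a $k$-moment class contained in $\mathcal W_j^c$. Given $\mathcal F_m$, Lemma A.1 bounds $T_j(m-1)$ by $T+\Delta_i$ with $i$ uniform. Since $\Delta_i\le1+\log(2T+2)$, the last assertion of the lemma follows.

*The drift.* Let $\gamma(u)=1-u^\beta+\beta(u-1)\ge0$ and
$$G=\sum_{i=1}^m(1-u_i^\beta)=\sum_{i=1}^m\gamma(u_i)+\beta u_0.$$
If $u^\beta\ge1/2$, comparing second derivatives gives $\gamma(u)\ge\beta\vartheta(u)/4$. Otherwise $\gamma(u)\ge1/4$. Hence $G\ge\frac14\min(\beta T,1)$.

For $u_i>1$ we have $u_i^\beta\le1+\beta+2\beta\vartheta(u_i)$. So $u_i^\beta\le\frac54+8G$ for every $i$. Also $\sum_i(e^{\beta e_i}-1)\le6\beta k=0.06$. It follows that
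$$\sum_i(e^{\beta\Delta_i}-1)\le-G+0.06\big(\tfrac54+8G\big)\le0.075-0.13\min(\beta T,1).\tag{6}$$

Let $g(x)=\beta^{-2}e^{\beta(x-1)}$. Put $\varphi(x)=g(x)-\beta^{-2}-(x-1)/\beta$ for $x\ge1$, and $\varphi(x)=0$ for $x\le1$. Then $\varphi$ is nondecreasing, $\varphi\le g$, and $g-\varphi$ is convex with derivative in $[0,1/\beta]$. Since $\sum_i\Delta_i\ge-T$,
$$\sum_i\big[\varphi(T+\Delta_i)-\varphi(T)\big]\le g(T)\sum_i(e^{\beta\Delta_i}-1)+\frac T\beta\le Ck^2-\frac{\varphi(T)}{40}.$$
The last step uses (6), separately for $\beta T<1$ and $\beta T\ge1$.

If $\Gamma_m\notin\mathcal W_j$, then $T=0$ and every $u_i=1$, so $\varphi(T_j(m-1))=0$. Thus $\Phi_j(m)=\varphi(T_j(m))$ satisfies
$$E[\Phi_j(m-1)\mid\mathcal F_m]\le\Big(1-\frac1{40m}\Big)\Phi_j(m)+\frac{Ck^2}m\mathbb I\{\Gamma_m\in\mathcal W_j\}.\tag{7}$$

*Summing over $j$.* The indicators in (7) sum to at most one. So $f_m=\sum_jE\Phi_j(m)$ satisfies
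$$f_{m-1}\le\Big(1-\frac1{40m}\Big)f_m+\frac{Ck^2}m.$$
Also $f_m\le E\varphi(mD(\Gamma_m\|\mu))$, which is bounded in $m$ by Lemma II.1 applied to the class $\{\mu\}$. Since $\prod_m(1-\frac1{40m})=0$, iterating from infinity gives $f_m\le Ck^2$ for all $m$.

Finally, run (7) from $2m$ down to $m$, stopping when $T_j\ge t$. This gives
$$\varphi(t)P\Big\{\max_{m\le l\le2m}T_j(l)\ge t\Big\}\le E\Phi_j(2m)+Ck^2\sum_{l=m+1}^{2m}\frac{P\{\Gamma_l\in\mathcal W_j\}}l.$$
Sum over $j$ and use $\varphi(t)\ge\frac12e^{\beta(t-2)}$ for $t\ge2$. ∎

### D. Proof of Theorems II.4 and II.8

Put $k=1$ in the convex case, and set $a=1000$ and $\rho=\tau/N$. We may assume $\tau\ge4a+4k$, since otherwise the bounds exceed one for large $C$.

*Step 1: Separation.* Restricting the alphabet to the support of $\mu$ preserves the assumptions and can only increase each $L_j(\Gamma_n)$. So let $\mu$ have full support. Define
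$$A_j=\{\Gamma:L_j(\Gamma)>\rho\},\qquad O_j(r)=\bigcup_{\Gamma\in A_j}\{Q:D(\Gamma\|Q)<r\},$$
and $J=\{j:\mu\notin\mathcal C_j,\ A_j\ne\emptyset\}$. Each $O_j(\rho)$ is an open subset of $\mathcal C_j$.

Any two of the sets $\{\mu\}$ and $O_j(\rho)$, $j\in J$, have disjoint sets of $\psi$-means for some $\psi:\mathsf Z\to\mathbb R^k$. For a $k$-separated partition this is immediate. In the convex case, take a nonconstant scalar $\psi$ with mean $\ge0$ on $\mathcal C_j$ and $\le0$ on $\mathcal C_i$, where $i\in J\setminus\{j\}$ or $\mu\in\mathcal C_i$. As $\mathcal C_i$ contains a law of full support, $\psi$ takes a negative value. By openness its mean is then strictly positive on $O_j(\rho)$. Write $\psi_{ij}=\psi_{ji}$ for the function chosen for a pair in $J$.

If $|J|\ge2$, then $\rho\le\log2$. Otherwise the midpoint of a point of $A_i$ and a point of $A_j$ would lie in both $O_i(\rho)$ and $O_j(\rho)$.

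*Step 2: Enlarged regions.* Let $\rho'=(\tau-2a)/N$. For a signed measure $\sigma$ of total mass zero, write $\|\sigma\|=\sigma^+(\mathsf Z)$. For $j\in J$, let $\mathcal W_j$ consist of the laws $Q$ such that, for every $i\in J\setminus\{j\}$,
$$Q(\psi_{ij})=(Q'+\sigma)(\psi_{ij})\quad\text{for some }Q'\in O_j(\rho')\text{ and some such }\sigma\text{ with }\|\sigma\|<a/N.$$

These sets are open, contain $O_j(\rho')$, and are disjoint. Indeed, a common point of $\mathcal W_i$ and $\mathcal W_j$ would give $Q_i\in O_i(\rho')$, $Q_j\in O_j(\rho')$ and $\sigma$ with $\eta=\|\sigma\|<2a/N$ such that $(Q_j+\sigma)(\psi_{ij})=Q_i(\psi_{ij})$. The laws $(Q_j+\sigma^+)/(1+\eta)$ and $(Q_i+\sigma^-)/(1+\eta)$ then have equal $\psi_{ij}$-means. This modification increases divergences by at most $\eta$, so they lie in $O_j(\rho)$ and $O_i(\rho)$, contradicting Step 1.

If $Q_0\notin\mathcal W_j$, the definition fails for some $\psi=\psi_{ij}$. Then $\mathbb P_\psi(Q_0)\subset\mathcal W_j^c$, and
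$$D(\Gamma\|\mathbb P_\psi(Q_1))\ge\rho'\quad\text{whenever }\Gamma\in A_j\text{ and }\|Q_1-Q_0\|<a/N.\tag{8}$$

At most one $\mathcal W_j$ contains $\mu$. For that index, Step 1 gives $\psi$ with $D(\cdot\|\mathbb P_\psi(\mu))\ge\rho$ on $A_j$. A convex function of $\Gamma_n$ is a reverse submartingale. So Doob's inequality and Lemma II.1 give
$$P\{\exists n\ge N:\Gamma_n\in A_j\}\le E\big(ND(\Gamma_N\|\mathbb P_\psi(\mu))-\tau+1\big)_+\le CB_k(\tau)e^{-\tau}.$$
If $|J|=1$, then $\mathcal W_j$ is the whole simplex and we are done. So assume $|J|\ge2$, whence $\rho\le\log2$, and remove the exceptional index, if any, from $J$. Lemma II.3 applies to the remaining sets.

*Step 3: A conditional bound.* For $j\in J$ and $m\ge N$, let $\mathcal E_j(m)$ be the event that $\Gamma_n\in A_j$ for some $n\in[N,m]$. With $s=N/m$ and $T=T_j(m)$, we claim that
$$P(\mathcal E_j(m)\mid\mathcal F_m)\le CB_k(2\tau)\exp\Big(-\tau-\frac{s\tau}4+\frac{s\tau(T+1)}{50}\Big).\tag{9}$$
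Put $\theta=4s(T+1)/a$, so that the last term in the exponent is $5\theta\tau$. The claim is trivial if $\theta>1/4$, so assume $\theta\le1/4$.

Let $Q_0\notin\mathcal W_j$ attain $T$. On the support of $\Gamma_m$, define
$$u=Q_0/\Gamma_m,\qquad v=(u-1)\mathbb I\{|u-1|\le\theta\},\qquad x=v-\Gamma_m(v),$$
and let $Q_1=(1+x)\Gamma_m$. We have $\vartheta(u)\ge\frac13\min\big((u-1)^2,\theta|u-1|\big)$. By (5), the measure $Q_0-(1+v)\Gamma_m$ has $\ell^1$ norm at most $3T/(\theta m)$. Its total mass is $-\Gamma_m(v)$. Consequently
$$\|Q_1-Q_0\|\le\frac{3T}{\theta m}<\frac aN,\qquad|x|\le2\theta,\qquad\Gamma_m(x^2)\le\frac{3T}m.$$

Let $N'=\lfloor(N-1)(1+s/4)\rfloor$. This is admissible in Lemma II.2, because $(m-1)\log\frac1{1-s}\ge(N-1)(1+s/2)$. Taylor's theorem and $(1-2\theta)^{-1-1/\theta}\le32$ give
$$\Gamma_m\big((1+x)^{1-1/\theta}\big)\le1+\frac{48T}{\theta^2m}.$$
By Hölder's inequality, every event $\mathcal A$ concerning $N'$ i.i.d. draws satisfies
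$$P_{\Gamma_m}(\mathcal A)\le e^{48N'T/(\theta m)}P_{Q_1}(\mathcal A)^{1-\theta}\le e^{15a}P_{Q_1}(\mathcal A)^{1-\theta}.\tag{10}$$

Set $t_1=(1+s/4)\tau-3a\ge4k$. Since $\rho\le1$, we have $N'\rho'\ge t_1+1$. By (8), the convex function $F(\Gamma)=\big(N'D(\Gamma\|\mathbb P_\psi(Q_1))-t_1\big)_+$ is at least one on $A_j$. Apply in turn Doob's inequality, Lemma II.2, (10) and Lemma II.1:
$$P(\mathcal E_j(m)\mid\mathcal F_m)\le E[F(\Gamma_N)\mid\mathcal F_m]\le2e^{15a}\int_{t_1}^\infty\big(B_k(t)e^{-t}\big)^{1-\theta}dt.$$
For $t\ge t_1$ we have $B_k(t)\le B_k(t_1)e^{(t-t_1)/4}$. The integral is therefore at most $2B_k(2\tau)e^{-(1-\theta)t_1}$, which proves (9).

*Step 4: Summation.* Let $m_0=2^IN$, where $I$ is the least integer with $2^I\ge\tau/\beta$. Note that $\Gamma_n\in A_j$ implies $T_j(n)\ge n\rho'\ge n\tau/(2N)$.

For $n\in[2^im_0,2^{i+1}m_0]$ this is at least $2^i\tau/\beta$. By (2), errors at times $n\ge m_0$ have total probability at most $Ck^2\sum_{i\ge0}e^{-2^i\tau}\le Ck^2e^{-\tau}$.

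For the remaining times, let $m_j$ be the largest $m\in[N,m_0]$ with $T_j(m)\ge2$, if there is one. Then $\{m_j=m\}\in\mathcal F_m$, and
$$\mathcal E_j(m_0)\subset\bigcup_m\big(\{m_j=m\}\cap\mathcal E_j(m)\big).$$

At $m=m_0$ we have $s\tau\le\beta$. By (9) and then (2), these terms contribute at most
$$CB_k(2\tau)e^{-\tau}\sum_jE\big[e^{\beta T_j(m_0)/50};\,T_j(m_0)\ge2\big]\le Ck^2B_k(2\tau)e^{-\tau}.$$

If $m_j=m<m_0$, then $T_j(m)<5$ by Lemma II.3, so (9) is at most $CB_k(2\tau)e^{-\tau-s\tau/8}$. By (2), $\sum_jP\{2^iN\le m_j<2^{i+1}N\}\le Ck^2$. These terms contribute at most
$$Ck^2B_k(2\tau)e^{-\tau}\sum_{i=0}^{I-1}\exp(-\tau2^{-i-4}).$$
The summands with $2^i\le\tau$ have a bounded sum, and there are at most $1+\log_2(200k)$ others.

The total is at most $Ck^3B_k(2\tau)e^{-\tau}$, which proves both theorems. ∎

### E. Proof of Theorem II.5

Use Step 1 of Appendix D with $N=n$; that step needs only $\tau>0$. Lemma II.1 gives $P\{\Gamma_n\in A_j\}\le2e^{-\tau}$ for $j\in J$. So we may assume $|J|\ge2$, and hence $\rho\le\log2$. For $m\ge n$ put
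$$U_j(m)=P(\Gamma_n\in A_j\mid\mathcal F_m),\qquad s=\frac nm,\qquad\varepsilon=\varepsilon_m=1-s,\qquad c=22e^{-\tau},\qquad c_m=c\varepsilon_m^2.$$
We will twice use the inequality
$$1-e^{-u}\le\frac{2u}{2+u},\qquad u\ge0.\tag{11}$$

*Outside $\mathcal C_j$.* Suppose $m>n$ and $\Gamma_m\notin\mathcal C_j$. Work on the alphabet $\operatorname{supp}\Gamma_m$. There the separation argument of Step 1 gives a scalar $\psi$ with $D(\cdot\|\mathbb P_\psi(\Gamma_m))\ge\rho$ on $A_j$.

Let $n'=\lfloor(m-1)\log(1/\varepsilon)\rfloor$. Lemmas II.2 and II.1, applied to $F=\big(n'D(\cdot\|\mathbb P_\psi(\Gamma_m))-n'\rho+1\big)_+$, give $U_j(m)\le4e^{1-n'\rho}$. By (11), $m\log\frac1\varepsilon\ge n(1+\frac12\log\frac1\varepsilon)$. Since $\tau\ge12$,
$$n'\rho\ge\tau+5\log(1/\varepsilon)-\log2,$$
so $U_j(m)\le c\varepsilon^5$.

Any given observation is left out of a random $n$-subset with probability $\varepsilon$. Hence $U_j(m-1)\le U_j(m)/\varepsilon\le c\varepsilon_m^4$. If $m\ge n+2$, then $\varepsilon_m^2\le\varepsilon_{m-1}$. If $m=n+1$, then $U_j(n)\in\{0,1\}$ must vanish. In both cases
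$$U_j(m-1)\le c_{m-1}.\tag{12}$$

*One deletion.* Now let $\Gamma_m$ be arbitrary, with $m>n$ and $x=U_j(m)>0$. Among the $n$-subsets whose type lies in $A_j$, let $q_i$ be the fraction containing observation $i$. Then $\sum_iq_i=n$ and $q_i\le s/x$. Deleting observation $i$ changes $x$ to $x\xi_i$, where $\xi_i=(1-q_i)/\varepsilon$ has average one.

By Maclaurin's inequality, the average of $\prod_{i\in S}(q_i/s)$ over all $n$-subsets $S$ is at most one. Restricting to the subsets with type in $A_j$ and applying Jensen's inequality yields
$$\sum_i\big(q_i\log(q_i/s)-q_i+s\big)\le\log(1/x).$$
The $i$th summand equals $(q_i-s)^2\int_0^1\frac{(1-v)\,dv}{s+v(q_i-s)}$. Put $u=\log(m/n)$. The integral is at least $(u-\varepsilon)/\varepsilon^2$, its value at $q_i=1$, and also at least $x/(2s)$. Thus
$$\sum_i(\xi_i-1)^2\le\log\frac1x\cdot\min\Big(\frac1{u-\varepsilon},\frac{2s}{x\varepsilon^2}\Big).\tag{13}$$

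*A potential.* Let $\chi_b(x)=\int_1^2(x-bv)_+\,dv$. Then $\chi_0(x)=x$, and $\chi_b$ is $\frac32$-Lipschitz in $b$. For $b>0$ it vanishes on $[0,b]$, and its second derivative is $1/b$ on $[b,2b]$ and zero elsewhere. Therefore
$$\chi_b(x\xi)\le\chi_b(x)+\chi_b'(x)x(\xi-1)+\frac{\min(x,2b)^2}{2b}(\xi-1)^2.$$
Take $b=c_m$, and use (13) and the fact that $x\log(1/x)$ increases on $[0,2c]$. Together with (12), this gives
$$E[\chi_{c_{m-1}}(U_j(m-1))\mid\mathcal F_m]\le\chi_{c_m}(U_j(m))+w_m\mathbb I\{\Gamma_m\in\mathcal C_j\},$$
where
$$w_m=\frac32(c_m-c_{m-1})+\frac1m\log\frac1{2c_m}\cdot\min\Big(\frac{2c\varepsilon^2}{u-\varepsilon},\frac{2s}{\varepsilon^2}\Big).$$

As $m\to\infty$, $U_j(m)\to P\{\Gamma_n\in A_j\}<c$ almost surely, so $E\chi_{c_m}(U_j(m))\to0$. Sum over $m$ and $j$. Since the sets $\mathcal C_j$ are disjoint, the error probability is at most $\sum_{m>n}w_m$.

By (11), $\varepsilon^2/(u-\varepsilon)\le4/(2+u)$. Also $\log\frac1{2c_m}\le\tau-3+2\log\frac1{1-e^{-u}}$. Both bounds decrease in $u$, and $1/m\le\log\frac m{m-1}$. Using the first entry of the minimum for $u\le\tau$ and the second for $u>\tau$, we obtain
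$$\sum_{m>n}w_m\le\frac32c+8c\int_0^\tau\frac{\tau-3-2\log(1-e^{-u})}{2+u}\,du+3\tau e^{-\tau}.$$
Since $-\int_0^\infty\log(1-e^{-u})\,du=\pi^2/6$, this is at most
$$8c(\tau-3)\log(1+\tau/2)+15c+3\tau e^{-\tau}\le180\,\tau\log(1+\tau/2)\,e^{-\tau}.\qquad∎$$

## REFERENCES

[1] J. Unnikrishnan and D. Huang, "Weak convergence analysis of asymptotically optimal hypothesis tests," manuscript, Oct. 2013.

[2] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, 1965.

[3] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, 1989.

[4] S. Gutmann and Z. Maymin, "Is the selected population the best?" *Ann. Statist.*, 1987.

[5] K. Hung and W. Fithian, "Rank verification for exponential families," *Ann. Statist.*, 2019.

[6] A. Sood, "Powerful rank verification for multivariate Gaussian data with any covariance structure," arXiv:2503.01065.

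[7] J. Goldwasser, W. Fithian, and G. Hooker, "Gaussian rank verification," arXiv:2501.14142.

[8] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith, "Combining e-values using demi-supermartingales," arXiv:2603.10329.

[9] E. Kaufmann and W. M. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *J. Mach. Learn. Res.*, 2021.

[10] R. de Heide, "Where does the union bound go? Best-arm identification and strong FWER control," arXiv:2608.19903.

[11] I. Kim and A. Ramdas, "Locally minimax optimal and dimension-agnostic discrete argmin inference," preprint, 2025.

[12] T. Manole and A. Ramdas, "Martingale methods for sequential estimation of convex functionals and divergences," *IEEE Trans. Inf. Theory*, 2023.

[13] T. Koren and K. Levy, "Fast rates for exp-concave empirical risk minimization," *NIPS*, 2015.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

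[15] A. Ben-Hamou, Y. Peres, and J. Salez, "Weighted sampling without replacement," *Braz. J. Probab. Stat.*, 2018.

[16] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Mach. Learn.*, 1999.

[17] S. Agrawal, S. Juneja, and W. M. Koolen, "Regret minimization in heavy-tailed bandits," *COLT*, 2021.

[18] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inf. Theory*, 2020.

[19] Y. Li, S. Nitinawarat, and V. V. Veeravalli, "Universal outlier hypothesis testing," *IEEE Trans. Inf. Theory*, 2014.

[20] C. Chow and C. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, 1968.

[21] C. Pandit and S. Meyn, "Worst-case large-deviation asymptotics with application to queueing and information theory," *Stochastic Process. Appl.*, 2006.

[22] V. A. Vatutin and V. G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory Probab. Appl.*, 1982.

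[23] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, 1968.
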